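# The Number of Constraints per Region in POMDP Cross-Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based incremental pruning describes each witness region of a cross-sum of $k$ sets of $n$ vectors by up to $k(n-1)$ linear constraints. We study how far this number can be lowered on average when regions are described exactly in the belief variables. For all $d\ge4$, $n\ge2$ and $k\ge1$, we construct a POMDP with $d$ states and $k$ observations whose regions need at least $\Lambda(k,n,d)$ constraints on average. This explicit quantity equals $k(n-1)$ for $k\le d-3$ and tends to $n(d-3)$ as $k$ grows. For inputs in general position with $n\ge9$, it is exactly the worst case. For arbitrary inputs, the average is at most $n(d-2)+4$. We also give a pruning algorithm whose linear programs have fewer than $nd$ region constraints on average, for any number of observations.

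## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes an agent that must plan without seeing the state of its environment. Exact solvers represent the value function by a set of vectors. Each dynamic programming (DP) update forms a cross-sum of one vector set per observation, and uses linear programs (LPs) to discard the sums that are nowhere optimal.

Much work has gone into making these LPs smaller. In incremental pruning (IP) (Cassandra, Littman, & Zhang 1997), one LP can have as many constraints as there are output vectors. Zhang and Lee (1998) observed that only neighboring vectors need to be compared. Feng and Zilberstein (2004) introduced intersection-based and region-based incremental pruning (IBIP and RBIP). For $k$ sets of $n$ vectors, IBIP describes a region with $k(n-1)$ constraints, and RBIP drops some of these by pruning inside regions. They noted that RBIP might save nothing, and asked whether this occurs in realistic POMDPs.

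The limit of this approach is geometric, since an exact description of a region needs one constraint per facet. Let $\varphi$ be the average number of facets of a region, not counting the boundary of the belief space. For $d\ge4$ states and $n\ge2$, define

$$\Lambda(k,n,d)=n\cdot\frac{\sum_{j=0}^{d-3}j\binom kj(n-1)^j}{\sum_{j=0}^{d-3}\binom kj(n-1)^j}.\tag{1}$$

We construct POMDPs with $\varphi\ge\Lambda$. For $k\le d-3$, every constraint of IBIP is a facet in these examples. We prove that no input in general position is worse when $n\ge9$, so the supremum over $k$ for such inputs is exactly $n(d-3)$.

We then remove the general position assumption. Every input satisfies $\varphi\le\min\{n(d-1),\,n(d-2)+4\}$, and the first of these bounds can be met without solving additional LPs. Our lower bound concerns exact descriptions. It does not apply to methods that generate constraints on demand (Walraven & Spaan 2017; Hansen & Bowman 2020).

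Several results in geometry are close to ours. For $n=2$ the regions form a hyperplane arrangement, and the bound $2(d-1)$ is due to Fukuda *et al.* (1991). Upper bound theorems for Minkowski sums (Weibel 2012; Adiprasito & Sanyal 2016) count faces in terms of the input, whereas $\varphi$ is measured against the output. Matschke, Pfeifle, and Pilaud (2011) realized the graph of a product of $d-3$ simplices by a Minkowski sum in dimension $d$, and proved this dimension optimal for large simplices. We borrow their quartic polynomials, extend the example to every $k$, and realize it in a POMDP without extra states.

Our dimension counting is related to Pabbaraju's (2026) density bound for one-inclusion graphs. Edges in those graphs change one coordinate. The main difficulty with degenerate cross-sums is that many coordinates can change across a single facet.

Section 2 fixes notation and Section 3 gives two counting tools. Section 4 presents the example and proves its optimality in general position. Section 5 treats arbitrary inputs, and Section 6 concludes.

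## 2 CROSS-SUMS AND THEIR REGIONS

Consider a POMDP with $d\ge2$ states, $k$ observations, transition model $P$, observation model $O$, rewards $R$ and discount $\beta\in(0,1)$. For action $a$ and observation $z$, the DP update maps each current vector $v$ to

$$s\mapsto \frac{R^a(s)}{k}+\beta\sum_{s'}O^a(z|s')P^a(s'|s)v(s').\tag{2}$$

For a fixed action this gives sets $\mathcal V_1,\dots,\mathcal V_k\subset\mathbb R^d$, each with at most $n$ vectors. The task is to prune $\mathcal V_1\oplus\cdots\oplus\mathcal V_k$.

Let $\mathcal B$ be the open simplex of beliefs with positive entries. Strict inequalities that hold at some belief also hold at a point of $\mathcal B$. The *witness region* $\mathcal B_i^u$ is the set of $b\in\mathcal B$ at which $u$ is the unique maximizer of $b\cdot v$ over $v\in\mathcal V_i$. Where the maximizer is not unique, $\mathcal V_i$ is *tied*.

For $I\subseteq[k]=\{1,\dots,k\}$, an *$I$-tuple* $x$ selects $x_i\in\mathcal V_i$ for each $i\in I$. Its sum is $\bar x=\sum_i x_i$, and its region is $\mathcal B_x=\bigcap_i\mathcal B_i^{x_i}$. The empty tuple has region $\mathcal B$. A tuple *survives* if its region is nonempty. The pruned cross-sum consists of the sums of the surviving $[k]$-tuples (Feng & Zilberstein 2004, Theorem 2).

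Let $X_t$ be the set of surviving $[t]$-tuples. On $\mathcal B_x$, the vector $\bar x$ strictly beats the sum of every other tuple. Hence the sums of tuples in $X_t$ are distinct, and no three are collinear.

For $x\ne x'$ in $X_t$, the *wall* $F_{xx'}$ is the set of $b\in\mathcal B$ at which the maximizers among these sums are exactly $\bar x$ and $\bar x'$. The *adjacency graph* $A_t$ joins $x$ and $x'$ when their wall is nonempty.

The closed regions form a polyhedral subdivision. The facets of a region that meet $\mathcal B$ correspond to its neighbors in $A_t$. A nonempty wall has dimension $d-2$ and lies in the closure of both regions, and $\mathcal B_x\cup F_{xx'}\cup\mathcal B_{x'}$ is open. For an edge $xx'$ this implies:

- **(W1)** If $x_i=x_i'$, then $F_{xx'}\subseteq\mathcal B_i^{x_i}$.
- **(W2)** The nonzero differences $x_i-x_i'$ are orthogonal to $F_{xx'}$ and are positive multiples of one another.
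- **(W3)** If the prefixes of length $t-1$ differ, they are adjacent in $A_{t-1}$, and their wall contains $F_{xx'}$.

Put $N=|X_k|$, let $E$ be the number of edges of $A_k$, and let $\varphi=2E/N$. An *exact description* of a region is a list of strict linear inequalities in $b$ that cuts it out of $\mathcal B$. IBIP and RBIP both work with exact descriptions. The shortest exact descriptions have average length $\varphi$.

The input is in *general position* if the following holds at every $b\in\mathcal B$. In each set, subtract one maximizer from the other maximizers. Then the resulting vectors, taken over all sets together, are linearly independent.

These vectors are orthogonal to $b$, so they also give independent equations on $\mathcal B$. Almost all inputs are in general position: generically any $d$ or fewer differences of this form are independent, and $b^\perp$ cannot contain $d$ of them.

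## 3 COUNTING REGIONS

Throughout this section, $K\subseteq\mathcal B$ is a relatively open convex polyhedron. All counts and spaces attached to an empty $K$ are zero.

### 3.1 INCLUSION AND EXCLUSION

We decompose counts over partial cross-sums, following Weibel (2012) and Montúfar, Ren, and Zhang (2022). Let $N_I(K)$ be the number of $I$-tuples whose regions meet $K$, and define

$$\mu_I(K)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}N_J(K),\qquad \mu_I=\mu_I(\mathcal B).$$

Möbius inversion gives $N_I(K)=\sum_{J\subseteq I}\mu_J(K)$.

Let $W_i^{uu'}\subseteq\mathcal B$ be the set where the maximizers in $\mathcal V_i$ are exactly the two vectors $u,u'$. For $i\in I$, put

$$\eta_{I,i}=\sum_{\{u,u'\}}\mu_{I\setminus i}(W_i^{uu'}),\qquad \eta_I=\sum_{i\in I}\eta_{I,i}.$$

Then

$$N=\sum_I\mu_I,\qquad E\ge\sum_I\eta_I.\tag{3}$$

Indeed, the last sum equals $\sum_i\sum_{\{u,u'\}}N_{[k]\setminus i}(W_i^{uu'})$, and each tuple counted there gives a different edge of $A_k$. In general position, (W1) and (W2) show that a wall carries a single two-way tie, so equality holds in (3).

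Let $\Gamma_I\subseteq\mathcal B$ be the set where all $\mathcal V_i$ with $i\in I$ are tied. Let $\chi$ be the combinatorial Euler characteristic. It is linear on indicator functions and assigns $(-1)^q$ to a nonempty relatively open polytope of dimension $q$ (Klain & Rota 1997). Applying it to

$$\mathbf 1_{\Gamma_I\cap K}=\mathbf 1_K\prod_{i\in I}\Big(1-\sum_u\mathbf 1_{\mathcal B_i^u}\Big)$$

gives, for every input,

$$\mu_I(K)=(-1)^{\dim K-|I|}\,\chi(\Gamma_I\cap K).\tag{4}$$

### 3.2 BALANCED FUNCTIONS

A real function on $I$-tuples is *balanced* if it sums to zero whenever one coordinate runs through its set and the others stay fixed. Let $\mathcal L_I(K)$ be the space of balanced functions supported on tuples whose regions meet $K$. This space grows with $K$, and $\mathcal L_\emptyset(K)=\mathbb R$ for nonempty $K$. The definition and the next lemma apply to any list of vector sets.

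**Lemma 1** *(a) If $|I|>\dim K$, then $\mathcal L_I(K)=0$. (b) If $\Gamma_I\cap K$ is empty or has codimension at least $|I|$ in $K$, then $\dim\mathcal L_I(K)=\mu_I(K)$.*

*Proof.* We may assume $j=|I|\ge1$. The open convex sets $K\cap\mathcal B_i^u$, for $i\in I$, cover $K\setminus\Gamma_I$. By the nerve theorem, a finite union of open convex sets is homotopy equivalent to the complex of its intersecting subfamilies (Björner 1995).

Regions of the same set are disjoint. The faces of this complex are therefore the partial tuples whose regions meet $K$, and its dimension is at most $j-1$. Its reduced $(j-1)$-cycles are exactly the balanced functions, so

$$\mathcal L_I(K)\cong\tilde H_{j-1}(K\setminus\Gamma_I;\mathbb R).$$

An open subset of $\mathbb R^p$ has no reduced homology in degrees $p$ and above, which proves (a).

In case (b), a disk of dimension at most $j-1$ in $K$ can be perturbed to avoid $\Gamma_I$. Thus the reduced homology vanishes below degree $j-1$. The reduced Euler characteristic of the complex then gives $\dim\mathcal L_I(K)=\sum_{J\subseteq I}(-1)^{j-|J|}N_J(K)$. ∎

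## 4 THE WORST CASE

In this section $d\ge4$, $n\ge2$, $r=d-3$, and $w_j=\binom kj(n-1)^j$.

### 4.1 A POMDP WITH MANY FACETS PER REGION

**Theorem 1** *For all $d\ge4$, $n\ge2$ and $k\ge1$, there is a POMDP with $d$ states, $n$ actions and $k$ observations with the following property. In the second DP update from the zero value function, each action produces $k$ sets of $n$ undominated vectors, and the cross-sum of any $t$ of these sets has $\varphi\ge\Lambda(t,n,d)$. The inequality persists under all sufficiently small perturbations of the vectors.*

*Proof.* Name the states $2,3,\dots,r+4$ and the actions $1,\dots,n$. No action changes the state. Put $\tau_z=(n+1)^z$ and $C_s=\sum_{z=1}^k\tau_z^s$. All actions share one observation model:

$$O(z|s)=\tau_z^s/C_s,\qquad R^a(s)=C_s\,(Ma\,\epsilon_s-\kappa_sa^s).$$

Here $M$ is a large number. The signs are $\epsilon_3=1$ and $\epsilon_s=(-1)^s$ for $s\ne3$. We take $(\kappa_2,\kappa_3,\kappa_4)=(1,-1,1)$ and $\kappa_s=0$ for $s\ge5$.

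After one update, the value function is represented by the reward vectors. Translating or positively scaling a set does not change its regions. By (2), we may therefore take $\mathcal V_z=\{v_{z,1},\dots,v_{z,n}\}$ with

$$b\cdot v_{z,a}=Ma\,p_b(\tau_z)-q_b(\tau_za),\tag{5}$$

where

$$p_b(\tau)=\sum_s\epsilon_sb(s)\tau^s,\qquad q_b(y)=b(4)y^4-b(3)y^3+b(2)y^2.$$

The vectors of each set are distinct, as coordinate 5 shows. We establish two properties for large $M$.

**(i)** *At no belief in the closed simplex are $r+1$ sets tied.*

The nonzero polynomial $p_b$ has at most $r$ sign changes in its coefficients. By Descartes' rule, it has at most $r$ positive roots. By compactness, there is $\delta>0$ such that, for every belief, any $r+1$ observations include one with $|p_b(\tau_z)|\ge\delta$. By (5), a tie in $\mathcal V_z$ forces $|p_b(\tau_z)|\le C/M$, with $C$ independent of $b$ and $M$. So (i) holds once $M>C/\delta$.

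**(ii)** *If $|I|\le r$ and $i\in I$, then the region of every $(I\setminus i)$-tuple meets every $W_i^{uu'}$.*

Let $u=v_{i,a}$ and $u'=v_{i,a'}$, and let the tuple select $v_{z,a_z}$ for $z\in I\setminus i$. Since (5) is homogeneous in $b$, it is enough to find a suitable positive vector $b$. Put

$$g(y)=(y-\tau_ia)^2(y-\tau_ia')^2.$$

The coefficients of $g$ alternate in sign. We can thus choose $b(2),b(3),b(4)>0$ so that $q_b(y)=g(y)+\alpha y+\text{const}$ for some $\alpha$. Up to a constant, the value of $v_{z,c}$ is then

$$m_zy-g(y),\qquad\text{where } y=\tau_zc \text{ and } m_z=Mp_b(\tau_z)/\tau_z-\alpha.$$

If $m_i=0$, the maximizers in $\mathcal V_i$ are exactly $u$ and $u'$. For $z\ne i$, the interval $[\tau_z,n\tau_z]$ is disjoint from $[\tau_i,n\tau_i]$, which contains both roots of $g''$. Hence $g$ is strictly convex on it, and $m_z=g'(\tau_za_z)$ makes $v_{z,a_z}$ the unique maximizer.

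It remains to achieve $p_b(\tau_z)=\gamma_z/M$ for $z\in I$, where the numbers $\gamma_z$ do not depend on $M$. If $|I|<r$, add further distinct positive nodes with target value zero. We obtain $r$ equations in $b(5),\dots,b(r+4)$. Their matrix is a Vandermonde matrix with rescaled rows and columns, so it is invertible.

When all targets are zero, the solution makes $p_b$ vanish at $r$ positive points. Its coefficients then have at least $r$ sign changes. The first three are positive, so the remaining $r$ alternate strictly, starting with a negative one. This says that $b(5),\dots,b(r+4)>0$. By continuity, the solution stays positive for large $M$. There are finitely many choices of $I$, $i$, pair and tuple, so one $M$ serves for all. This proves (ii).

By (ii), all tuples on at most $r$ sets survive. In particular, no $v_{z,a}$ is dominated. Neither is any reward vector, since the two sets differ by a positive rescaling of coordinates. For $i\in I$ and $|I|\le r$, the definitions give

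$$\mu_I=(n-1)^{|I|},\qquad \eta_{I,i}=\binom n2(n-1)^{|I|-1}.$$

For $|I|>r$, both quantities vanish by (i) and (4). Equation (3) now yields

$$N=\sum_{j\le r}w_j,\qquad 2E\ge n\sum_{j\le r}jw_j,$$

so $\varphi\ge\Lambda(k,n,d)$. Every subfamily of the sets inherits (i) and (ii), which gives the claim for each $t$.

Finally, (i) persists under small perturbations by compactness. For (ii), take two nearby beliefs on opposite sides of the tie at which all the other required inequalities are strict. After a small perturbation, the segment between them still contains a suitable belief. ∎

For $k\le d-3$, the fraction in (1) is the mean of a binomial distribution, and $\Lambda=k(n-1)$. All $n^k$ tuples survive, so RBIP prunes nothing. Moreover, every constraint of IBIP is a facet, so no exact description is shorter. This happens with a static state and strictly positive observation probabilities, in every order of the observations. The rewards are artificial, and we make no claim that the behavior is typical.

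### 4.2 OPTIMALITY IN GENERAL POSITION

Parts (a) and (b) of the next lemma are analogues of the inequalities behind McMullen's (1970) upper bound theorem. Part (c) explains the threshold $d-3$: interactions among more sets contribute few facets per region.

**Lemma 2** *For an input in general position and $i\in I$:*

*(a) $0\le\mu_I\le(n-1)\mu_{I\setminus i}$;*

*(b) $2\eta_{I,i}\le n\mu_I$;*

*(c) $\eta_I\le d\,\mu_I$ whenever $|I|\ge d-2$.*

*Proof.* Put $J=I\setminus i$. By general position, Lemma 1(b) applies to $I$ on $\mathcal B$, and to $J$ on each of $\mathcal B$, $\mathcal B_i^u$ and $W_i^{uu'}$.

(a) The number $\mu_I$ is a dimension, so it is nonnegative. By definition, $\mu_I=\sum_u\mu_J(\mathcal B_i^u)-\mu_J$. Each summand is at most $\mu_J$, because $\mathcal L_J(\mathcal B_i^u)\subseteq\mathcal L_J(\mathcal B)$.

(b) An open region that meets $W_i^{uu'}$ meets both $\mathcal B_i^u$ and $\mathcal B_i^{u'}$. Fix $u$, and choose $\lambda_{u'}\in\mathcal L_J(W_i^{uu'})$ for each $u'\ne u$. Put $\lambda_u=-\sum_{u'\ne u}\lambda_{u'}$. The function $(y,v)\mapsto\lambda_v(y)$ lies in $\mathcal L_I(\mathcal B)$ and determines the choices. Hence $\sum_{u'\ne u}\mu_J(W_i^{uu'})\le\mu_I$. Now sum over $u$.

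(c) We use (4). If $|I|\ge d$, then $\Gamma_I$ is empty and both sides vanish. If $|I|=d-1$, then $\Gamma_I$ is finite and all its ties are two-way, so $\mu_I=\eta_{I,i}=|\Gamma_I|$.

Let $|I|=d-2$. Then $\Gamma_I$ consists of $e$ open segments, on which the ties in these sets are two-way, and $p$ points, at which exactly one of them is three-way. Let $p_i$ count the points whose three-way tie is in $\mathcal V_i$. The sets $\Gamma_J\cap W_i^{uu'}$ partition $\Gamma_I$ minus these $p_i$ points. Thus

$$\mu_I=e-p,\qquad\eta_{I,i}=e-p+p_i,\qquad\eta_I=(d-2)\mu_I+p.$$

Each point is an end of three segments. So $3p\le2e$, or equivalently $p\le2\mu_I$. ∎

**Theorem 2** *Let $d\ge4$. Every input in general position satisfies $\varphi\le\max\{\Lambda(k,n,d),2d\}$. If $(n-1)(d-3)\ge2d$, and in particular if $n\ge9$, the maximum of $\varphi$ over inputs in general position is exactly $\Lambda(k,n,d)$, for every $k$.*

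*Proof.* Let $h_j=\sum_{|I|=j}\mu_I$. Equality in (3) and Lemma 2 give

$$2E\le n\sum_{j\le r}jh_j+2d\sum_{j>r}h_j.\tag{6}$$

Summing Lemma 2(a) over all pairs $(I,i)$ gives $jh_j\le(n-1)(k-j+1)h_{j-1}$. Hence $h_j/w_j$ is nonincreasing for $j\le k$, and

$$\sum_{j\le r}h_j\sum_{l\le r}lw_l-\sum_{l\le r}lh_l\sum_{j\le r}w_j=\sum_{j<l\le r}(l-j)(h_jw_l-h_lw_j)\ge0.\tag{7}$$

The first term of (6) is therefore at most $\Lambda\sum_{j\le r}h_j$. Since $N=\sum_jh_j$ and all $h_j\ge0$, the first claim follows.

If $k\le r$, the second term of (6) is absent, so $\varphi\le\Lambda$. If $k>r$, apply (7) with $\binom rj(n-1)^j$ in place of $h_j$. It gives $\Lambda(k,n,d)\ge\Lambda(r,n,d)=r(n-1)$, which is at least $2d$ under the stated condition. In both cases $\varphi\le\Lambda$, and a generic small perturbation of the example in Theorem 1 attains the bound. ∎

## 5 ARBITRARY INPUTS

The sets in a DP update are images of one value function and need not be in general position. Perturbing them does not bound $\varphi$, because a perturbation can create many new regions and lower the average. We therefore analyze degenerate inputs directly, through a pruning algorithm.

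### 5.1 NEIGHBOR-LIST INCREMENTAL PRUNING (NLIP)

Table 1 shows the algorithm, which assumes exact arithmetic. It performs the intersection tests of IBIP, but describes each region by its neighbors in a graph $G_t$. Inheriting neighbors and testing for parallel differences are ideas of Zhang and Lee (1998). The uniqueness test in line 8 is added here to bound the size of the graph.

Table 1: Neighbor-list incremental pruning.

```
procedure NLIP(V_1, ..., V_k)
1. X_0 ← {empty tuple}; G_0 has no edges
2. for t = 1, ..., k
3.   for each x ∈ X_{t-1} and u ∈ V_t
4.     put (x,u) in X_t if some belief b satisfies
         b·(sum(x) − sum(x')) > 0 for all neighbors x' of x in G_{t-1}
         b·(u − u') > 0 for all u' ∈ V_t − {u}
     // build the graph G_t on X_t
5.   join (x,u) and (x,u') whenever u ≠ u'
6.   join (x,u) and (x',u) whenever xx' is an edge of G_{t-1}
7.   call the ordered pair ((x,u),(x',u')) a candidate with key (x,u')
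       if xx' is an edge of G_{t-1} and u − u' is a positive
       multiple of sum(x) − sum(x')
8.   join the ends of a candidate if neither it nor its reverse
       shares a key with another candidate
9. return {sum(x) : x ∈ X_k}
```

An edge between $(x,u)$ and $(x',u')$ is *inner* if $x=x'$, *straight* if $u=u'$, and *skew* otherwise. We say that $u$ *extends* $x$ if $(x,u)\in X_t$.

**Lemma 3** *NLIP computes each $X_t$ correctly, and $A_t\subseteq G_t$. Both sequences $(A_t)$ and $(G_t)$ have the following properties.*

**(G1)** *The prefixes of the two ends of an edge are equal or adjacent in the preceding graph.*

**(G2)** *For fixed $x\in X_{t-1}$, the skew edges from tuples $(x,u)$ to tuples $(x',u')$ have pairwise different vectors $u'$, and none of these extends $x$.*

*Proof.* We use induction on $t$. The constraints from $G_{t-1}$ hold on $\mathcal B_x$ and include all its facets, so line 4 is correct. By (W3), lines 5 and 6 include the inner and straight edges of $A_t$. By (W2), each skew edge of $A_t$ is a candidate in both directions.

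Consider such an edge $((x,u),(x',u'))$, with wall $F$. Let $((x,w),(x'',u'))$ be any candidate with the same key. Then $b\cdot(w-u')>0$ on $\mathcal B_x$, and so $b\cdot(w-u')\ge0$ on $F$. Since $u'$ is a maximizer on $F$, equality holds there. Thus $w-u'$ is parallel to $u-u'$.

If $w\ne u$, then $w-u$ is a nonzero multiple of $u-u'$, and $b\cdot(w-u)$ has constant sign on $\mathcal B_x$. This is impossible because both vectors extend $x$. Hence $w=u$. Now $\bar x,\bar x',\bar x''$ are collinear, which forces $x''=x'$. The same argument applies to the reverse pair, so line 8 keeps the edge.

Property (G1) holds for $G_t$ by construction and for $A_t$ by (W3). For (G2), line 8 makes the vectors $u'$ different. None of them extends $x$, because $b\cdot(u-u')>0$ on $\mathcal B_x$. The subgraph $A_t$ inherits (G2). ∎

### 5.2 BOUNDING THE NUMBER OF EDGES

We bound the number of edges by induction on $t$. To make the induction work, we weight vertices and edges by the dimensions of vector spaces.

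Fix one of the sequences $(A_t)$ and $(G_t)$. A *system $L$ of order $j$* on its $t$-th graph consists of:

- a list of $j$ auxiliary vector sets, with spaces of balanced functions $\mathcal L(\cdot)$;
- a subspace $L_x\subseteq\mathcal L(\mathcal B_x)$ for each vertex $x$;
- a subspace $L_e\subseteq L_x\cap L_{x'}$ for each edge $e=xx'$.

Put $N(L)=\sum_x\dim L_x$ and $E(L)=\sum_e\dim L_e$. A system on $A_t$ is *geometric* if $L_e\subseteq\mathcal L(F_e)$ for every edge. The system of order 0 with all spaces equal to $\mathbb R$ simply counts vertices and edges, and on $A_t$ it is geometric.

**Lemma 4** *Let $L$ be a system of order $j$ on the $t$-th graph, $t\ge1$. There are systems $L'$ of order $j$ and $L''$ of order $j+1$ on the preceding graph such that*

$$N(L)=N(L')+N(L''),\qquad E(L)\le E(L')+E(L'')+\tfrac n2N(L'').$$

*If $L$ is geometric, so are $L'$ and $L''$.*

*Proof.* The system $L'$ keeps the auxiliary sets of $L$, and $L''$ adds $\mathcal V_t$ to them.

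*Vertices.* For $x\in X_{t-1}$, let $L'_x$ and $L''_x$ be the image and kernel of

$$\bigoplus_{u\text{ extends }x}L_{(x,u)}\to\mathcal L(\mathcal B_x),\qquad(\lambda_u)\mapsto\sum_u\lambda_u.$$

Identify a kernel element with the function $(y,u)\mapsto\lambda_u(y)$, extended by zero. This function is balanced. If $\lambda_u(y)\ne0$, the region of $y$ meets $\mathcal B_x\cap\mathcal B_t^u$, so the region of $(y,u)$ meets $\mathcal B_x$. Thus $L''_x$ has the required support. The first identity follows from rank and nullity.

*Inner edges.* Let $s_x$ be the number of vectors that extend $x$. Fix one of them, $u$. As in Lemma 2(b), place an element of each inner edge space at $(x,u)$ on the other end of that edge, and place minus their sum on $u$. This embeds the direct sum of those spaces into $L''_x$. Summing over $u$, the inner edges with prefix $x$ have total dimension at most

$$\tfrac12s_x\dim L''_x.\tag{8}$$

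*Other edges.* By (G1), every other edge lies above an edge $e=xx'$ of the preceding graph. The edges above $e$ form a matching. Indeed, suppose that a skew edge above $e$ ends at $(x,u)$. By (G2) at $x'$, there is no second such edge. Also $u$ does not extend $x'$, so no straight edge above $e$ ends at $(x,u)$.

Let $L'_e$ and $K_e$ be the image and kernel of the sum map on $\bigoplus_{f\text{ above }e}L_f$. Then $L'_e\subseteq L'_x\cap L'_{x'}$, and the edges above $e$ have total dimension $\dim L'_e+\dim K_e$. Because they form a matching, indexing them by their ends embeds $K_e$ into both $L''_x$ and $L''_{x'}$.

If all edges above $e$ are straight, the two embeddings agree, and we set $L''_e=K_e$. Otherwise we set $L''_e=0$ and use

$$\dim K_e\le\tfrac12(\dim L''_x+\dim L''_{x'}).$$

By (G2), this second case occurs for at most $n-s_x$ edges at $x$. The total charged to $x$ is thus at most $\frac12(n-s_x)\dim L''_x$. Adding (8) gives $\frac n2\dim L''_x$, which proves the inequality.

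Finally, suppose that $L$ is geometric. By (W3), $F_f\subseteq F_e$ for every $f$ above $e$. By (W1), $F_f\subseteq\mathcal B_t^u$ when $f$ is straight with last coordinate $u$. These inclusions give the required supports for $L'_e$ and $L''_e$. ∎

**Theorem 3** *For every input with $d\ge2$ states and sets of at most $n$ vectors, each $G_t$ has average degree at most $n(d-1)$, and*

$$\varphi\le\min\{n(d-1),\ n(d-2)+4\}.$$

*Proof.* We first show by induction on $t$ that every system of order $j\le d-1$ satisfies

$$E(L)\le\tfrac n2(d-1-j)N(L).\tag{9}$$

For $t=0$ there are no edges. For $t\ge1$, apply Lemma 4. If $j=d-1$, then $L''$ has order $d$ and is zero by Lemma 1(a), so the hypothesis for $L'$ suffices. Otherwise,

$$E(L)\le\tfrac n2(d-1-j)N(L')+\tfrac n2(d-2-j)N(L'')+\tfrac n2N(L''),$$

which is (9). Taking $j=0$ bounds the average degree of $G_t$, and hence that of $A_t$.

Next we show that a geometric system of order $d-2$ satisfies $E(L)\le2N(L)$. Suppose otherwise. Split the vertices into two classes so that the edges between the classes carry at least half of $E(L)$, as a random split does in expectation. The map

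$$\bigoplus_{e\text{ between the classes}}L_e\to\bigoplus_xL_x,\qquad(\lambda_e)\mapsto\Big(\sum_{e\ni x}\lambda_e\Big)_x$$

then has a nonzero kernel element, by dimension.

Regard the sums $\bar x$ in the two classes as two more auxiliary sets. On $F_{xx'}$, the vectors $\bar x$ and $\bar x'$ are the unique maximizers of their classes. Since $L$ is geometric, $(y,x,x')\mapsto\lambda_{xx'}(y)$ is supported on surviving tuples. It is a nonzero balanced function on $d$ sets, which contradicts Lemma 1(a).

With this bound at order $d-2$, the same induction shows that geometric systems of order $j\le d-2$ satisfy

$$E(L)\le\big(\tfrac n2(d-2-j)+2\big)N(L).$$

Taking $j=0$ and $t=k$ completes the proof. ∎

**Corollary 4** *On every input, the LPs in each stage of NLIP have fewer than $nd$ region constraints on average. The total number of region constraints is at most $kn^2dN$.*

*Proof.* At stage $t$, each $x\in X_{t-1}$ is used in $|\mathcal V_t|$ LPs. Each has at most $\deg(x)+n-1$ region constraints, so the average is at most $nd-1$ by Theorem 3. Every surviving tuple has an extension. Hence $|X_{t-1}|\le N$, and there are at most $knN$ LPs. ∎

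The corresponding bound for IBIP is $k^2n^2N$. The descriptions built by RBIP also grow with $k$. A node of its recursion tree with $s$ children adds at least $s-1\ge\log_2s$ constraints. By Kraft's inequality, its final regions therefore have at least $\log_2N$ constraints on average. In the examples of Theorem 1, this is unbounded for fixed $n$ and $d$.

## 6 CONCLUSIONS

We have bounded the possible savings from shortening exact region descriptions in cross-sum pruning. With at most $d-3$ observations, there are POMDPs on which the descriptions of IBIP cannot be shortened at all. With more observations, the average length needed stays below a bound that depends only on $n$ and $d$, and NLIP achieves such a bound on every input. For $d\ge4$, $n\ge9$ and inputs in general position, Equation (1) is the exact worst case.

For degenerate inputs the answer is not exact. When $d\ge4$, the supremum of $\varphi$ over all $k$ lies between $n(d-3)$ and $n(d-2)+4$. We do not know whether degeneracy can raise the coefficient of $n$ above $d-3$. We have not evaluated NLIP experimentally.
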